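\documentclass[paper=a4, fontsize=11pt]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=2.9cm,bottom=2.9cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hk}{\mathcal{H}_k(\Omega)}
\newcommand{\HkR}{\mathcal{H}_k(\mathbb{R}^N)}

\begin{document}
\title{A short proof of native-space escape\\ for Sobolev kernel interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kernel interpolants can converge even if the target function is only continuous. Ehring, Vogel and Haasdonk proved this for quasi-uniform centers and Sobolev kernels of order $\tau$ in two settings: in the $L^2$-norm on bounded Lipschitz domains in $\R^N$ when $\lfloor\tau\rfloor>N/2$, and in the supremum norm on an interval when $\tau$ is an integer and the kernel admits a local norm decomposition. The second result rests on the exponential decay of the Lagrange functions, which they obtain by iterating a tail estimate over a partition of the interval. We derive this decay, and with it the uniform bound on the Lebesgue constant, from one orthogonality relation: a Lagrange function is tested against an exponentially weighted copy of itself. No partition or iteration is needed, Rolle's theorem replaces the sampling inequality, and the constants depend only on the kernel and the mesh ratio. We also shorten the proofs of the $L^2$-result and of the underlying abstract criterion. The node sets need not be nested.
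\end{abstract}

\noindent\textbf{\textit{Key words ---}} kernel interpolation, Lebesgue constant, Lagrange functions, exponential weights, Mat\'ern kernels

\medskip
\noindent\textbf{\textit{MSC ---}} 41A05, 41A30, 46E22

\section{Introduction}\label{sec1}
Interpolation with a strictly positive definite kernel $k$ is an orthogonal projection in the native space $\Hk$, and its error is therefore well understood for target functions in that space. For a Sobolev kernel of order $\tau$ on a bounded Lipschitz domain $\Omega\subset\R^N$, the native space is $W_2^\tau(\Omega)$, and error estimates are also known for rougher target functions whose Sobolev smoothness exceeds $N/2$; see \cite{NWW06}. For target functions that are only continuous, convergence becomes a question of stability.

\medskip
\noindent Ehring, Vogel and Haasdonk \cite{EVH} proved three results on this question, for nested node sets with dense union.
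\begin{itemize}
\item[\textbf{(i)}] \cite[Thm.~3.2]{EVH}. For a continuous kernel and an admissible pair of Banach spaces $A(\Omega)\hookrightarrow B(\Omega)$, the interpolants of all $f\in A(\Omega)$ converge to $f$ in $B(\Omega)$ exactly when the interpolation operators are uniformly bounded.
\item[\textbf{(ii)}] \cite[Thms.~4.2, 4.3]{EVH}. For Sobolev kernels with $\lfloor\tau\rfloor>N/2$ and quasi-uniform nodes in a bounded Lipschitz domain, this holds with $A(\Omega)=C(\overline\Omega)$ and $B(\Omega)=L^2(\Omega)$.
\item[\textbf{(iii)}] \cite[Thms.~5.4--5.6]{EVH}. For Sobolev kernels of integer order with a local norm decomposition and quasi-uniform nodes in an interval, the Lagrange functions decay exponentially on the scale of the fill distance. Hence the Lebesgue constants are bounded, and the interpolants of every $f\in C([a,b])$ converge uniformly to $f$.
\end{itemize}
Statement \textbf{(iii)} is the hardest of the three and is our main subject.

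\medskip
\noindent Decay of Lagrange functions has a long history. De Boor \cite{dB76} used it to bound polynomial spline interpolation of odd degree in terms of the mesh ratio. Matveev \cite{Mat92} treated multivariate variational splines by showing that a fixed fraction of the energy of each tail lies in its first layer, and iterating. Hangelbroek, Narcowich and Ward \cite{HNW10} carried this argument over to compact manifolds without boundary, and it applies to bounded domains if further centers are placed outside the domain \cite{HNRW18}. For Mat\'ern kernels on infinite lattices, Fourier methods are available \cite{Bej20}.

The proof of \textbf{(iii)} in \cite{EVH}, the only one we know of, adapts the iteration of \cite{HNW10}. It divides the interval into cells, attaches a cutoff function to each cell, and verifies a sampling inequality on each cell, with and without a deleted node. It then proves contraction estimates for the left and right tails, iterates them, and converts the number of cells into a distance.

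\medskip
\noindent\textbf{Main contributions.} We replace this construction by a single identity. If $l$ is the Lagrange function of the node $x_i$ and $w$ is a smooth weight, constant near $\pm\infty$, with $w(x_i)=1$, then $w^2l$ and $l$ agree at all nodes. Hence, in the native space on $\R$,
\[
  \langle l,\,w^2l\rangle_k=\|l\|_k^2 .
\]
We choose $w$ to be exponential on $[a,b]$, changing by a factor close to $1$ from one node to the next. The left-hand side is then at least $\frac12\|wl\|_k^2$. So $wl$ obeys the same energy bound as $l$, up to a factor $2$, and this gives the decay. We obtain all of \textbf{(iii)}, with constants independent of the interval. The fill-distance condition $h\le(b-a)/(1200\tau^2)$ of \cite{EVH} is relaxed to the requirement that there be more than $\tau$ nodes.

Conjugation by an exponential weight is a classical device, due to Combes and Thomas \cite{CT73} and Agmon \cite{Agm82}; Davies \cite{Dav95} used it with bounded weights for elliptic forms of higher order. Its matrix version, see e.g.\ \cite[Lem.~30]{WSZ26}, assumes uniform off-diagonal decay and uniformly bounded inverses, which the Gramian matrices of a fixed kernel lose under refinement. Our contribution is to apply the device to the native inner product, where the zeros of $l$ supply the required coercivity.

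\medskip
\noindent We also prove \textbf{(i)} and \textbf{(ii)}, so that all three results are covered without using any statement of \cite{EVH}. Here we keep the original strategy and remove its longest steps. In \textbf{(i)}, it suffices to check convergence on the functions $k(x,\cdot)$, which also makes nestedness unnecessary. In \textbf{(ii)}, H\"older's inequality replaces the computation of Slobodeckij seminorms.

\medskip
\noindent Section~\ref{sec2} fixes the notation and contains two elementary lemmas. Sections~\ref{sec3}, \ref{sec4} and \ref{sec5} prove \textbf{(i)}, \textbf{(ii)} and \textbf{(iii)}, respectively; the bound on the Lebesgue constant can be read directly after Section~\ref{sec2}. Section~\ref{sec6} comments on the scope of the method.

\section{Background on Sobolev kernel interpolation}\label{sec2}
The standard facts recalled here can be found in \cite[Ch.~10]{W05}. Let $k$ be a symmetric, strictly positive definite (s.p.d.) kernel on $\Omega\subset\R^N$, with reproducing kernel Hilbert space $\Hk$. For a set $X=\{x_1,\dots,x_n\}\subset\Omega$ of distinct nodes, put $V(X):=\Span\{k(x_i,\cdot):1\le i\le n\}$. The Lagrange functions $l_{x_i}\in V(X)$ are determined by $l_{x_i}(x_j)=\delta_{ij}$, and the interpolant of $f$ is
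\[
  \Pi_Xf:=\sum_{i=1}^nf(x_i)\,l_{x_i}.
\]
By the reproducing property,
\begin{equation}\label{eq:orth}
  \langle s,u\rangle_{\Hk}=0\qquad\text{for all } s\in V(X)\text{ and all }u\in\Hk\text{ with }u|_X=0 .
\end{equation}
Thus $\Pi_X$ acts on $\Hk$ as the orthogonal projection onto $V(X)$.

For a bounded domain $\Omega$ and $n\ge2$, the fill distance and the separation distance are
\[
  h=h_{X,\Omega}:=\sup_{x\in\Omega}\dist(x,X),\qquad
  q=q_X:=\tfrac12\min_{i\ne j}\|x_i-x_j\|_2 .
\]
A sequence $(X_n)_{n\in\N}$ of node sets is \emph{quasi-uniform} if $h_{X_n,\Omega}\le\rho\,q_{X_n}$ for a fixed $\rho\ge1$. Nested sets with dense union satisfy $h_{X_n,\Omega}\to0$, since $\overline\Omega$ is compact. Throughout, $\phi\in C_c^\infty(\R^N)$ is a fixed function that is supported in the open unit ball and equals $1$ near the origin.

\subsection{Sobolev kernels and local norms}
A \emph{Sobolev kernel of order} $\tau>N/2$ has the form $k(x,y)=\Phi(x-y)$, where $\Phi\in C(\R^N)\cap L^1(\R^N)$ is real and even and, for some $c_\Phi,C_\Phi>0$,
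\begin{equation}\label{eq:decay}
  c_\Phi(1+\|\omega\|_2^2)^{-\tau}\le\widehat\Phi(\omega)\le C_\Phi(1+\|\omega\|_2^2)^{-\tau}\qquad(\omega\in\R^N).
\end{equation}
Such a kernel is s.p.d., and $\HkR$ is the space $W_2^\tau(\R^N)$ with the equivalent norm $\|\cdot\|_k$ induced by
\begin{equation}\label{eq:fourier}
  \langle u,v\rangle_k=(2\pi)^{-N/2}\int_{\R^N}\frac{\widehat u(\omega)\,\overline{\widehat v(\omega)}}{\widehat\Phi(\omega)}\,\mathrm d\omega .
\end{equation}
The space $\Hk$ consists of the restrictions to $\Omega$. For Sobolev kernels we regard the elements of $V(X)$ as functions on $\R^N$ and use \eqref{eq:orth} in $\HkR$.

\begin{definition}[{\cite[Def.~2.3]{EVH}}]\label{def:local}
A Sobolev kernel of order $\tau\in\N$ admits a local norm decomposition if the spaces $\mathcal H_k(U)$, $U\subset\R^N$ open, carry norms $\|\cdot\|_{\mathcal G_k(U)}$ that are equivalent to $\|\cdot\|_{W_2^\tau(U)}$ uniformly in $U$ and satisfy
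\[
  \|u\|_k^2=\sum_{j=1}^P\bigl\|u|_{U_j}\bigr\|_{\mathcal G_k(U_j)}^2\qquad(u\in\HkR)
\]
whenever $U_1,\dots,U_P$ are disjoint open sets with dense union in $\R^N$.
\end{definition}

\noindent We use this property only through the next lemma, a translation-invariant instance of the principle that local operators are differential operators \cite{Pee59}. For the Mat\'ern kernels, where $\widehat\Phi(\omega)=(1+\omega^2)^{-\tau}$, the lemma is just Plancherel's theorem.

\begin{lemma}\label{lem:local}
Let $k$ be a Sobolev kernel on $\R$ of order $\tau\in\N$ with a local norm decomposition. Then there are $a_0,\dots,a_\tau\in\R$ such that
\begin{equation}\label{eq:form}
  \langle u,v\rangle_k=\sum_{j=0}^\tau a_j\int_\R u^{(j)}v^{(j)}\,\mathrm dx\qquad(u,v\in W_2^\tau(\R)).
\end{equation}
\end{lemma}
\begin{proof}
For $u,v\in C_c^\infty(\R)$, formula \eqref{eq:fourier} reads $\langle u,v\rangle_k=\int_\R(T*u)\,v\,\mathrm dx$, where $T$ is a tempered distribution whose Fourier transform is a positive multiple of $1/\widehat\Phi$. If $u$ and $v$ are supported on opposite sides of a point $t$, the decomposition for $(-\infty,t)$ and $(t,\infty)$ gives $\|u+v\|_k^2=\|u\|_k^2+\|v\|_k^2$, that is, $\langle u,v\rangle_k=0$. Letting $u$ run through mollifiers that shrink to the origin, we get $T(v)=0$ whenever $v$ is supported in $(0,\infty)$ or in $(-\infty,0)$. So $T$ is supported at the origin, and is therefore a finite linear combination of derivatives of the Dirac measure \cite[Thm.~2.3.4]{Hor90}. Hence $1/\widehat\Phi$ is a polynomial. It is real and even, and has degree $2\tau$ by \eqref{eq:decay}. Plancherel's theorem now turns \eqref{eq:fourier} into \eqref{eq:form}.
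\end{proof}

\subsection{Bounds for functions with many zeros}
On the line we need only the following consequence of Rolle's theorem. Estimates of this kind are classical in spline theory; see, e.g., \cite{SV67}.

\begin{lemma}\label{lem:rolle}
Let $\tau\in\N$ and $r>0$, and let $I\subset\R$ be an interval. Suppose that $v\in W_2^\tau(\R)$ has at least $\tau$ distinct zeros in $J_x:=[x-r,x+r]$ for every $x\in I$. Then, for $0\le m<\tau$,
\[
  \sup_I|v|\le(2r)^{\tau-1/2}\,\|v^{(\tau)}\|_{L^2(\R)}
  \qquad\text{and}\qquad
  \|v^{(m)}\|_{L^2(I)}\le(2r)^{\tau-m}\,\|v^{(\tau)}\|_{L^2(\R)} .
\]
\end{lemma}
\begin{proof}
By Rolle's theorem, each of $v,v',\dots,v^{(\tau-1)}$ has a zero in $J_x$. Integrating successively from these zeros yields
\[
  |v^{(m)}(x)|\le(2r)^{\tau-m-1}\int_{J_x}|v^{(\tau)}(y)|\,\mathrm dy\le(2r)^{\tau-m-1/2}\,\|v^{(\tau)}\|_{L^2(J_x)} .
\]
The case $m=0$ gives the first bound. For the second, square, integrate over $x\in I$, and use that $\{x:y\in J_x\}$ has length $2r$ for every $y$.
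\end{proof}

\noindent The $L^2$-result, and only that result, uses the same textbook sampling inequality as \cite{EVH}. Let $\Omega\subset\R^N$ be a bounded Lipschitz domain. It satisfies an interior cone condition with some angle $\eta\in(0,\pi/2)$ and radius $R>0$, and we set
\[
  h_0:=\frac{R\,\sin\eta\,\sin\eta_0}{8\tau^2(1+\sin\eta)(1+\sin\eta_0)},
  \qquad \eta_0:=2\arcsin\frac{\sin\eta}{4(1+\sin\eta)} .
\]
If $\lfloor\tau\rfloor>N/2$ and $h=h_{X,\Omega}\le h_0$, then
\begin{equation}\label{eq:sampling}
  \|u\|_{L^2(\Omega)}\le C\,h^\tau\,\|u\|_{W_2^\tau(\Omega)}\qquad\text{for all }u\in W_2^\tau(\Omega)\text{ with }u|_X=0,
\end{equation}
where $C$ depends only on $\tau$ and $\Omega$; see \cite[Thm.~2.12]{NWW05} or \cite[Thm.~11.32]{W05}.

\section{A criterion for escaping the native space}\label{sec3}
We first reduce convergence to stability.

\begin{definition}[{\cite[Def.~3.1]{EVH}}]
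Banach spaces $A(\Omega)$, $B(\Omega)$ of functions on $\Omega$ form a $k$-admissible pair if $\Hk\hookrightarrow A(\Omega)\hookrightarrow B(\Omega)$ continuously, $\Hk$ is dense in $A(\Omega)$, and there is $c_A>0$ with $\sup_\Omega|f|\le c_A\|f\|_{A(\Omega)}$ for all $f\in A(\Omega)$.
\end{definition}

\noindent For such a pair, each $\Pi_X:A(\Omega)\to B(\Omega)$ is a bounded operator of finite rank.

\begin{theorem}\label{thm:criterion}
Let $k$ be a continuous s.p.d.\ kernel on a domain $\Omega\subset\R^N$, and let $(A(\Omega),B(\Omega))$ be $k$-admissible. Let $X_n\subset\Omega$ be finite sets with $\dist(x,X_n)\to0$ for every $x\in\Omega$, for instance nested sets with dense union. Then $\|f-\Pi_{X_n}f\|_{B(\Omega)}\to0$ for all $f\in A(\Omega)$ if and only if
\[
  \sup_{n\in\N}\|\Pi_{X_n}\|_{\mathcal L(A(\Omega),B(\Omega))}<\infty .
\]
\end{theorem}
\begin{proof}
($\Rightarrow$) Apply the Banach--Steinhaus theorem.

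\smallskip
\noindent($\Leftarrow$) By the uniform bound, the functions $f$ with $\Pi_{X_n}f\to f$ in $B(\Omega)$ form a closed subspace of $A(\Omega)$. It contains $k(x,\cdot)$ for each $x\in\Omega$: if $y_n\in X_n$ and $y_n\to x$, then
\[
  \|k(x,\cdot)-\Pi_{X_n}k(x,\cdot)\|_{\Hk}^2\le\|k(x,\cdot)-k(y_n,\cdot)\|_{\Hk}^2=k(x,x)-2k(x,y_n)+k(y_n,y_n)\to0 .
\]
The span of these functions is dense in $\Hk$, and hence in $A(\Omega)$.
\end{proof}

\noindent Let now $k$ be a Sobolev kernel and $\Omega$ a bounded domain, and identify functions in $C(\overline\Omega)$ with their restrictions to $\Omega$. Every $u\in\Hk$ is the restriction of a continuous function on $\R^N$ and satisfies $|u(x)|\le\Phi(0)^{1/2}\|u\|_{\Hk}$. Moreover, $\Hk$ contains the restrictions of all functions in $C_c^\infty(\R^N)$, hence all polynomials, and so it is dense in $C(\overline\Omega)$. Therefore $(C(\overline\Omega),L^2(\Omega))$ and $(C(\overline\Omega),C(\overline\Omega))$ are both $k$-admissible.

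\section{Interpolating continuous functions: convergence in the $L^2$-norm}\label{sec4}
As in \cite{DMS10} and \cite{EVH}, we compare the interpolant with a sum of bump functions.

\begin{theorem}\label{thm:L2}
Let $\Omega\subset\R^N$ be a bounded Lipschitz domain and $k$ a Sobolev kernel of order $\tau$ with $\lfloor\tau\rfloor>N/2$. If $X\subset\Omega$ satisfies $h\le h_0$ and $h\le\rho\,q$, then
\[
  \|\Pi_Xf\|_{L^2(\Omega)}\le C\,\|f\|_{C(\overline\Omega)}\qquad(f\in C(\overline\Omega)),
\]
where $C$ depends only on $k$, $\Omega$ and $\rho$. Consequently, $\|f-\Pi_{X_n}f\|_{L^2(\Omega)}\to0$ for every $f\in C(\overline\Omega)$ and every quasi-uniform sequence with $h_{X_n,\Omega}\to0$.
\end{theorem}
\begin{proof}
Let $\|f\|_{C(\overline\Omega)}\le1$, $m:=\lceil\tau\rceil$ and $p:=\sum_if(x_i)\,\phi((\cdot-x_i)/q)$. The summands have disjoint supports, so $p=f$ on $X$ and $|\partial^\alpha p|\le Cq^{-|\alpha|}$ for $|\alpha|\le m$. Since $q\le\diam\Omega$, the support of $p$ lies in a fixed ball, and we get $\|p\|_{L^2(\R^N)}\le C$ and $\|p\|_{W_2^m(\R^N)}\le Cq^{-m}$. By \eqref{eq:decay} and H\"older's inequality in \eqref{eq:fourier},
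\[
  \|p\|_k\le C\,\|p\|_{L^2(\R^N)}^{1-\tau/m}\,\|p\|_{W_2^m(\R^N)}^{\tau/m}\le Cq^{-\tau}.
\]
The function $p-\Pi_Xf=p-\Pi_Xp$ vanishes on $X$, and $\|p-\Pi_Xp\|_k\le\|p\|_k$. Hence \eqref{eq:sampling} gives
\[
  \|\Pi_Xf\|_{L^2(\Omega)}\le\|p\|_{L^2(\Omega)}+Ch^\tau\|p\|_k\le C(1+\rho^\tau).
\]
In a quasi-uniform sequence with $h_{X_n,\Omega}\to0$, this bound applies to all but finitely many $X_n$, and Theorem~\ref{thm:criterion} yields the convergence.
\end{proof}

\section{Interpolating continuous functions on intervals: convergence in the $C$-norm}\label{sec5}
In this section $\Omega=(a,b)$ is a bounded interval. Consecutive nodes are then at least $2q$ and at most $2h$ apart; in particular $q\le h$. The Lebesgue constant
\[
  \Lambda_X:=\max_{x\in[a,b]}\sum_{i=1}^n|l_{x_i}(x)|
\]
satisfies $\|\Pi_Xf\|_{C([a,b])}\le\Lambda_X\|f\|_{C([a,b])}$. The following theorem is the main result.

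\begin{theorem}\label{thm:main}
Let $k$ be a Sobolev kernel on $\R$ of order $\tau\in\N$ with a local norm decomposition. Let $X\subset(a,b)$ consist of $n>\tau$ nodes with $q\le1$ and $h\le\rho\,q$. Then there are $C_1,\nu>0$, depending only on $k$ and $\rho$, such that
\begin{equation}\label{eq:main}
  |l_{x_i}(x)|\le C_1\exp\Bigl(-\nu\,\frac{|x-x_i|}{q}\Bigr)\qquad(x\in[a,b],\ 1\le i\le n),
\end{equation}
and $\Lambda_X\le2C_1/(1-e^{-2\nu})$.
\end{theorem}

\begin{proof}
Write $l:=l_{x_i}$ and $D:=\mathrm d/\mathrm dx$. All constants depend only on $k$ and $\rho$. For $\varepsilon\in[-1,1]$, define on $\R$
\[
  \beta(x):=\frac{\varepsilon}{q}\,\phi\Bigl(\frac{\dist(x,[a,b])}{q}\Bigr),\qquad
  w(x):=\exp\int_{x_i}^x\beta(y)\,\mathrm dy,\qquad
  v:=wl .
\]
Since $\phi=1$ near the origin, $\beta$ is smooth and equals $\varepsilon/q$ on $[a,b]$. It vanishes outside $I:=[a-q,b+q]$ and satisfies $|\beta^{(m)}|\le C|\varepsilon|q^{-m-1}$ for $0\le m<\tau$. The weight $w$ is constant on each side of $I$, so $v$ and $wv$ belong to $W_2^\tau(\R)$.

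Each $x\in I$ is within $2h$ of a node, and hence within $2(\tau+1)h$ of $\tau+1$ consecutive nodes. At least $\tau$ of them differ from $x_i$ and are zeros of $v$. Lemma~\ref{lem:rolle} with $r=2(\tau+1)\rho q$ therefore gives
\begin{equation}\label{eq:zeros}
  \sup_I|v|\le Cq^{\tau-1/2}\|v\|_k,\qquad
  \|v^{(m)}\|_{L^2(I)}\le Cq^{\tau-m}\|v\|_k\quad(0\le m<\tau).
\end{equation}

\medskip\noindent\textbf{Step 1: The weighted energy bound.}
Since $w(x_i)=1$, the function $w^2l-l$ vanishes on $X$, so it is orthogonal to $l$ by \eqref{eq:orth}. Using \eqref{eq:form} and the rule $D(w^{\pm1}u)=w^{\pm1}(D\pm\beta)u$, we obtain
\begin{equation}\label{eq:identity}
  \|l\|_k^2=\langle l,w^2l\rangle_k=\langle w^{-1}v,\,wv\rangle_k
  =\sum_{j=0}^\tau a_j\int_\R\bigl[(D-\beta)^jv\bigr]\,\bigl[(D+\beta)^jv\bigr]\,\mathrm dx .
\end{equation}
Expand $(D\pm\beta)^jv$ by the product rule. Apart from $v^{(j)}$, each term has the form $\pm\beta^{(\gamma_1)}\cdots\beta^{(\gamma_s)}v^{(m)}$ with $s\ge1$ and $(\gamma_1+1)+\dots+(\gamma_s+1)=j-m$. Such a term vanishes outside $I$ and is bounded by $C|\varepsilon|q^{m-j}|v^{(m)}|$. By \eqref{eq:zeros} and $q\le1$,
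\[
  \bigl\|(D\pm\beta)^jv-v^{(j)}\bigr\|_{L^2(\R)}\le C|\varepsilon|\,q^{\tau-j}\|v\|_k\le C|\varepsilon|\,\|v\|_k\qquad(0\le j\le\tau).
\]
Also $\|v^{(j)}\|_{L^2(\R)}\le C\|v\|_k$. By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:identity} thus differs from $\sum_ja_j\|v^{(j)}\|_{L^2(\R)}^2=\|v\|_k^2$ by at most $C_0|\varepsilon|\,\|v\|_k^2$, for some $C_0\ge1$. With $\nu:=1/(2C_0)$ we conclude that
\[
  \|v\|_k^2\le2\,\|l\|_k^2\qquad\text{for }\varepsilon=\pm\nu .
\]

\medskip\noindent\textbf{Step 2: Conclusion.}
The function $l$ is the orthogonal projection of $\phi((\cdot-x_i)/q)$ onto $V(X)$, so $\|l\|_k\le\|\phi((\cdot-x_i)/q)\|_k\le Cq^{1/2-\tau}$ by scaling. For $\varepsilon=\pm\nu$ and $x\in[a,b]$, the first bound in \eqref{eq:zeros} and Step~1 now give
\[
  e^{\pm\nu(x-x_i)/q}\,|l(x)|=|v(x)|\le Cq^{\tau-1/2}\|l\|_k\le C_1 .
\]
Choosing the sign of $x-x_i$ proves \eqref{eq:main}. Finally, the nodes on either side of $x$, taken in order, have distances at least $0,2q,4q,\dots$ from $x$. Hence $\sum_i|l_{x_i}(x)|\le2C_1\sum_{j\ge0}e^{-2\nu j}$.
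\end{proof}

\noindent Theorem~\ref{thm:main} contains \cite[Thms.~5.4 and 5.5]{EVH}. Indeed, $b-a\le2nh$, so the hypothesis $h\le(b-a)/(1200\tau^2)$ made there forces $n\ge600\tau^2>\tau$. Moreover, since $q\le h$, the bound \eqref{eq:main} remains true with $h$ in place of $q$. The convergence result \cite[Thm.~5.6]{EVH} follows as well, without nestedness.

\begin{theorem}\label{thm:uniform}
Let $k$ be a Sobolev kernel on $\R$ of order $\tau\in\N$ with a local norm decomposition, and let $X_n\subset\Omega=(a,b)$ be a quasi-uniform sequence with $h_{X_n,\Omega}\to0$. Then
\[
  \lim_{n\to\infty}\|f-\Pi_{X_n}f\|_{C([a,b])}=0\qquad\text{for every }f\in C([a,b]).
\]
\end{theorem}
\begin{proof}
For all but finitely many $n$, the set $X_n$ has more than $\tau$ nodes and $q_{X_n}\le1$. Thus $\sup_n\Lambda_{X_n}<\infty$ by Theorem~\ref{thm:main}, and Theorem~\ref{thm:criterion} applies with $A(\Omega)=B(\Omega)=C([a,b])$.
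\end{proof}

\section{Conclusion and outlook}\label{sec6}
For integer-order Sobolev kernels with a local norm decomposition and quasi-uniform nodes in an interval, the decay of the Lagrange functions and the bound on the Lebesgue constant follow from the identity \eqref{eq:identity} and Rolle's theorem. The kernel enters only through \eqref{eq:form} and the equivalence of $\|\cdot\|_k$ with the Sobolev norm; the signs of the coefficients $a_j$ play no role.

\medskip
\noindent The proof also shows what is special about an interval. The error terms in Step~1 are controlled only near the nodes, so the weight must be locally constant away from $\Omega$. The complement of an interval has two components, on which $w$ may take very different values. The complement of a square is connected, and the same construction gives no decay along its boundary. The higher-dimensional question raised in \cite{EVH} is therefore not settled by this argument. A possible next step is to let the weight vary slowly outside $\Omega$ and to control the resulting terms by a Hardy inequality.

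\end{document}
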